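# Quadratic growth and the connected components of the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum of finitely many $C^2$ functions, growing quadratically away from a compact set $S$ of minimizers. We ask whether a non isolated point of $S$ must be connected, within $S$, to other minimizers. The answer is yes if all Lagrange multipliers at the point give the same Hessian of the Lagrangian, in particular if the multiplier is unique. Every nearby minimizer is then joined to the point by an arc of minimizers almost as short as the chord, and every critical direction on which the Hessian form vanishes is tangent to a curve of minimizers. In general the answer is no. Every finite dimensional continuum, including a single non isolated point, is homeomorphic to a component of $S$ for some $C^\infty$ problem whose multiplier sets are all points or segments.

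**Keywords** Quadratic growth, non isolated minima, Lagrange multipliers, critical cone, connected components, viability.

## 1 Introduction

Much of the theory of non isolated minima starts from the estimate

$$f(x)\ge c+\beta\operatorname{dist}^2(x,S), \tag{1.1}$$

where $S$ is the solution set and $c$ the optimal value. It is often accompanied by a hypothesis on the shape of $S$. Shapiro [13] works with a smooth manifold. Bonnans and Ioffe [2], who study maxima of finitely many $C^2$ functions, introduce "nice" sets, which are locally diffeomorphic to finite unions of transversal convex sets. The most elementary feature of such sets is local connectedness. Does (1.1) itself imply this feature? If not, what can a component of $S$ look like?

For a single $C^2$ function the answer is known. Rebjock and Boumal [10] proved that (1.1) forces $S$ to be a $C^1$ submanifold; see also Feehan [3] for analytic functions. For maxima of analytic functions, $S$ is semianalytic, hence locally connected. With $C^\infty$ data and no growth estimate, on the other hand, every closed set occurs, by a theorem of Whitney. Toland [15] uses that theorem to construct solution continua containing no paths. Between these cases lies Thom's theorem [14], which says that the zero set of a $C^\infty$ system satisfying a Łojasiewicz inequality has a dense set of manifold points. We know of no result on the components of $S$ under (1.1) for maxima of smooth functions.

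We show that the answer depends on the multipliers. If the multiplier is unique, quadratic growth produces arcs of minimizers. This needs no strict complementarity and no assumption on the shape of $S$. As soon as the multiplier set is allowed to be a segment, every compact connected subset of a Euclidean space occurs, up to homeomorphism, as a component. Such components also occur for maxima of four functions that satisfy the general second order sufficient condition and the transversality condition of [2].

Section 2 contains the statements and Section 3 the proofs. Constrained problems are treated in Section 4.

## 2 Main results and discussion

### 2.1 Notation

Let $f=\max_{1\le i\le m}f_i$ with $f_i\in C^2(\mathbb R^q)$. Write $I(x)=\{i:f_i(x)=f(x)\}$ and $\mathcal L(\lambda,x)=\sum\lambda_if_i(x)$, and let $\Delta$ be the unit simplex of $\mathbb R^m$. The set of **multipliers** and the **critical cone** are

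$$\Omega(x)=\{\lambda\in\Delta:\ \lambda_i=0\text{ for }i\notin I(x),\ \mathcal L_x(\lambda,x)=0\},$$

$$C(x)=\{h:\ \nabla f_i(x)h\le0\text{ for }i\in I(x)\}.$$

Replacing $\mathcal L_x=0$ by $|\mathcal L_x|\le\delta$ defines $\Omega_\delta(x)$. The contingent cone to a set $X$ at $x$ is $T_X(x)$. Limits of sets are in the sense of Painlevé and Kuratowski [12], and polyhedra are closed and convex.

Throughout, $S$ is a nonempty compact set on which $f$ is constant. We normalize this constant to zero.

### 2.2 The conditions

The first two conditions come from [2].

**(QGC)** There is $\beta>0$ such that $f(x)\ge\beta\operatorname{dist}^2(x,S)$ on a neighborhood of $S$.

**(GSO)** For every $\delta>0$ there are $\alpha,N>0$, a neighborhood $U$ of $S$ and a map $\pi:U\to S$ such that, for $x\in U$, the vector $h=x-\pi(x)$ satisfies $|h|\le N\operatorname{dist}(x,S)$ and

$$\max_{\lambda\in\Omega_\delta(\pi(x))}\Big[\mathcal L_x(\lambda,\pi(x))h+\tfrac12\mathcal L_{xx}(\lambda,\pi(x))(h,h)\Big]\ge\alpha|h|^2 .$$

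Under (QGC) the points of $S$ are local minimizers, so $\Omega(x)\neq\emptyset$ on $S$. Of the transversality condition (TC) of [2], we need only the fact that it holds by definition when all the $f_i$ are active throughout $S$.

Our hypothesis at a point $\bar x\in S$ is uniqueness of the Hessian.

**(UH)** The matrix $H=\mathcal L_{xx}(\lambda,\bar x)$ is the same for all $\lambda\in\Omega(\bar x)$.

### 2.3 The theorems

**Theorem 1** *Assume (QGC), and let (UH) hold at $\bar x\in S$.*

(i) *For every $\varepsilon>0$, each $u\in S\setminus\{\bar x\}$ sufficiently close to $\bar x$ is joined to $\bar x$ by an arc in $S$ of length at most $(1+\varepsilon)|u-\bar x|$, along which the distance to $\bar x$ strictly decreases.*

(ii) *A vector $h$ is the initial velocity of a Lipschitz curve in $S$ issuing from $\bar x$ if and only if $h\in C(\bar x)$ and $H(h,h)=0$.*

**Theorem 2** *Let $M\subset\mathbb R^n$ be a compact $C^\infty$ submanifold without boundary, and let $K\subset M$ be any nonempty compact set. There are $C^\infty$ functions $f_1,\dots,f_m$ on $\mathbb R^q=\mathbb R^n\times\mathbb R^{q-n}$ such that the set $S$ of global minimizers of $f$ is compact, (QGC) holds, and:*

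- *$S$ projects onto $M$, and its part above $K$ is $K\times\{0\}$;*
- *the rest of $S$ is a countable disjoint union of sets that are open and closed in $S$.*

*In particular, every component of $K\times\{0\}$ is a component of $S$. Either of the following can be arranged in addition.*

(a) *$q=n+3$, $m=4$, all four functions are active throughout $S$, and (TC) and (GSO) hold.*

(b) *$q=n+4$, $m=6$, and $\Omega(x)$ is a segment for $x\in K\times\{0\}$ and a single point for all other $x\in S$.*

### 2.4 Corollaries and comments

**2.4.1** Theorem 1 has the following global form.

**Corollary 1** *If (QGC) holds and (UH) holds at every point of $S$, then $S$ is locally path connected and has finitely many components. Any two points of a component are joined by a rectifiable path in $S$.*

**Proof** By (i), small balls centered at a point of $S$ meet $S$ in path connected sets. The classes of points joined by rectifiable paths are open in $S$, so they are the components. By compactness they are finite in number. □

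**2.4.2** Theorem 2 identifies all possible components. A *continuum* is a nonempty compact connected metric space.

**Corollary 2** *A continuum is homeomorphic to a component of a solution set with (QGC) if and only if its topological dimension is finite. It can then be realized with $C^\infty$ data satisfying either (a) or (b).*

**Proof** Subsets of $\mathbb R^q$ are finite dimensional. Conversely, a compact metric space of dimension $d$ embeds in $\mathbb R^{2d+1}$ by the Menger–Nöbeling theorem [7], hence in a sphere. Apply Theorem 2. □

Thus the pseudo-arc and the Menger sponge occur. If $M$ is a circle and $K$ a point, we obtain a non isolated minimizer that is a component by itself, and both assertions of Theorem 1 fail there. If $K$ is a Cantor set, $S$ has uncountably many components.

**2.4.3** Local path connectedness in Corollary 1 cannot be improved to local contractibility. Let $g\ge0$ be a smooth function on $\mathbb R$ vanishing exactly at $0,1,\frac12,\frac13,\dots$, and put

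$$f(t,z)=\max\{z_1z_2+(z_1+z_2-g(t))^2,\ -z_1,\ -z_2,\ t^2-1\}.$$

Then $S$ consists of the arcs $z=(g(t),0)$ and $z=(0,g(t))$, $|t|\le1$, and the multiplier is unique at each of its points.

Suppose $f=r^2$ is small. A displacement of size $O(r^2)$ gives $|t|\le1$ and $z\ge0$. One of the $z_i$ is then $O(r)$ and the other is $g(t)+O(r)$, so (QGC) holds. But $S$ retracts onto loops arbitrarily close to the origin. This adapts the familiar example $y(y-g(t))=0$ of a smooth equation with a Łojasiewicz inequality.

**2.4.4** The description of $T_S(\bar x)$ implicit in Theorem 1(ii) is essentially contained in [2, Theorem 3]. What is new is the existence of curves.

We do not determine the least $m$ for which Theorem 2 holds. By [10] and (a), it is 2, 3 or 4.

## 3 Proofs of the theorems

### 3.1 Proof of Theorem 1

The proof uses the growth inequality only near $\bar x$. Take $\bar x=0$ and discard the functions that are inactive there. Put

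$$b_i=\nabla f_i(0),\qquad A_i=\nabla^2f_i(0),\qquad Q(h)=\tfrac12H(h,h),\qquad V_J=\operatorname{span}\{b_i:i\in J\}.$$

For $u\in S$ near $0$, let

$$P_u(h)=\max_i\,[f_i(u)+\nabla f_i(u)h].$$

Then $P_u(0)=0$, and $P_u\ge0$ because $\Omega(u)\ne\emptyset$.

**3.1.1. Rescaling about a moving point.** We use second order quotients with a moving base point, as in [9]. The correction vectors below are the usual ones of composite optimization [4], [8].

**Lemma 1** *Let $u_n\in S$, $u_n\to0$, and let $r_n>0$ tend to zero. Put*

$$\varphi_n(h)=r_n^{-2}P_{u_n}(r_nh),\qquad S_n=r_n^{-1}(S-u_n).$$

*Along a subsequence, $\varphi_n$ epi-converges to a polyhedral convex function $\varphi:\mathbb R^q\to[0,\infty]$ with $\varphi(0)=0$, and $S_n$ converges to $Z=\{\varphi+Q=0\}$. The set $Z$ is a finite union of polyhedra, and*

$$\varphi(h)+Q(h)\ge\beta\operatorname{dist}^2(h,Z)\quad\text{for all }h. \tag{3.1}$$

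Recall that epi-convergence means convergence of epigraphs. Equivalently, $\liminf\varphi_n(h_n)\ge\varphi(h)$ whenever $h_n\to h$, and $\varphi_n(h_n)\to\varphi(h)$ for at least one such sequence.

**Proof** The epigraph of $\varphi_n$ is the section $\theta=1$ of the cone

$$\Gamma_n=\{(h,\alpha,\theta):\ \theta\ge0,\ \ \theta r_n^{-2}f_i(u_n)+r_n^{-1}\nabla f_i(u_n)h\le\alpha\ \text{ for all }i\}.$$

The polytopes $\Gamma_n\cap[-1,1]^{q+2}$ have a bounded number of vertices, so along a subsequence they converge to a polytope. By homogeneity, the $\Gamma_n$ converge to the polyhedral cone that it generates, and their sections $\theta=1$ converge to the corresponding section of that cone. This gives $\varphi$.

Let $\hat f_n(h)=r_n^{-2}f(u_n+r_nh)$. Fix $h$ and put $d_i=\frac12(A_i-H)(h,h)$. By (UH), $\sum\lambda_id_i=0$ whenever $\lambda\ge0$ and $\sum\lambda_ib_i=0$. Farkas' lemma therefore gives $w,w'$ with $b_iw\le-d_i$ and $b_iw'\le d_i$ for all $i$. If $h_n\to h$, Taylor's formula yields

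$$\hat f_n(h_n+r_nw)\le\varphi_n(h_n)+Q(h)+o(1),$$

$$\varphi_n(h_n+r_nw')+Q(h)\le\hat f_n(h_n)+o(1).$$

Hence $\hat f_n$ epi-converges to $\varphi+Q$. On each bounded set, $\hat f_n\ge\beta\operatorname{dist}^2(\cdot,S_n)$ for large $n$, so

$$\varphi(h)+Q(h)\ge\beta\limsup\operatorname{dist}^2(h,S_n).$$

Thus $\varphi+Q\ge0$ and $Z\subset\liminf S_n$. Since $\hat f_n$ vanishes on $S_n$, we also have $\limsup S_n\subset Z$. This proves $S_n\to Z$ and (3.1).

Finally, $\operatorname{dom}\varphi$ is a finite union of polyhedra on each of which $\varphi+Q$ is a polynomial of degree at most two. Suppose a zero lies in the relative interior of a face of one of them. It is a local, hence global, minimizer of that polynomial on the affine hull of the face. The zeros in this affine hull therefore form an affine subspace, and those in the face form a polyhedron. These finitely many polyhedra cover $Z$. □

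For $u_n=0$, the limit $\varphi$ is the indicator function of $C(0)$, whatever the sequence $r_n$. Consequently

$$T:=T_S(0)=\lim_{r\downarrow0}r^{-1}S=\{h\in C(0):Q(h)=0\}, \tag{3.2}$$

and the cone $T$ is a finite union of polyhedra.

**3.1.2. Dependence on the scale.** In the next lemma, $\tau$ plays the role of $1/r$.

**Lemma 2** *For $u\in S$ near $0$ and $e\in\mathbb R^q$, let*

$$D(\tau)=\min_h\Big\{\tau^2P_u(h/\tau)+\tfrac12|h-e|^2\Big\},\qquad\tau>0.$$

*Then $D$ is nonnegative and continuous, and $D(\tau)/\tau$ is nonincreasing. At most $2^{m+1}$ points divide $(0,\infty)$ into intervals on each of which $D$ is a polynomial of degree at most two.*

**Proof** We have $D\ge0$ because $P_u\ge0$. By the minimax theorem,

$$D(\tau)=\max_{\lambda\in\Delta}\Big\{\tau\mathcal L_x(\lambda,u)e+\tau^2\big(\mathcal L(\lambda,u)-\tfrac12|\mathcal L_x(\lambda,u)|^2\big)\Big\}.$$

This gives continuity. Since $\mathcal L(\lambda,u)\le0$, it also gives the monotonicity.

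The unique minimizer $h$ and the number $v=\max_i[\tau f_i(u)+\nabla f_i(u)h]$ are characterized by the existence of an index set $J$ and a vector $\mu\ge0$ supported in $J$ such that

$$h=e-\sum\mu_i\nabla f_i(u),\qquad\sum\mu_i=\tau,\qquad\tau f_i(u)+\nabla f_i(u)h\le v\ \text{ for all }i,$$

with equality for $i\in J$. For fixed $J$ these conditions are linear in $(\tau,h,v,\mu)$, so they are solvable for $\tau$ in an interval. Over that interval the graph of $\tau\mapsto(h,v)$ is convex. The map is therefore affine, and $D=\tau v+\frac12|h-e|^2$ is quadratic. There are at most $2^m$ such intervals, and they cover $(0,\infty)$. □

**3.1.3. Tangent vectors at nearby solutions.** This is the main step.

**Proposition 1** *Let $u_n\in S$ and $t_n>0$ satisfy $t_n\to0$ and $u_n/t_n\to k$. Let $e\in\mathbb R^q$ and $\delta>0$ be such that*

(A) *$k+\sigma e\in T$ for $0\le\sigma\le\delta$;*

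(B) *$He\in V_J$ for every index set $J$ with $Hk\in V_J$.*

*Then $\operatorname{dist}(e,T_S(u_n))\to0$.*

**Proof** By (A) and (3.2), $Q(e)=0$. Let $D_n$ be the function of Lemma 2 for $u_n$ and $e$. For any positive $r_n\to0$,

$$D_n(1/r_n)\to0\iff\operatorname{dist}\big(e,r_n^{-1}(S-u_n)\big)\to0. \tag{3.3}$$

Indeed, along any subsequence as in Lemma 1, each side is equivalent to $\varphi(e)=0$.

Put $\tau_n^0=1/(\delta t_n)$. By (A) and (3.2), the point $u_n+\delta t_ne$ is within $o(t_n)$ of $S$. Hence $D_n(\tau_n^0)\to0$. We claim that

$$\sup_{\tau\ge\tau_n^0}D_n(\tau)\to0. \tag{3.4}$$

Given (3.4), it follows from (3.3) that $\operatorname{dist}(e,r^{-1}(S-u_n))\to0$ uniformly in $0<r\le\delta t_n$. Letting $r\downarrow0$ for fixed $n$ then proves the proposition.

Suppose that (3.4) fails. We pass to subsequences freely.

*Step 1: choice of a scale.* By Lemma 2, we may divide $[\tau_n^0,\infty)$ into a fixed number of consecutive closed intervals on which $D_n$ is quadratic. We may assume that the supremum of $D_n$ on each of them has a limit in $[0,\infty]$, and that not all these limits vanish.

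Take the first interval with a nonzero limit, and fix $\eta>0$ below that limit. The left endpoint $\tau_n'$ of this interval satisfies $D_n(\tau_n')\to0$. Let $\tau_n$ be the first point of the interval at which $D_n=\eta$. The monotonicity in Lemma 2 gives

$$\tau_n'/\tau_n\le D_n(\tau_n')/\eta\to0.$$

In particular $r_n:=1/\tau_n=o(t_n)$.

On $[\tau_n'/\tau_n,1]$ the functions $\sigma\mapsto D_n(\sigma\tau_n)$ are quadratic polynomials with values in $[0,\eta]$. Their coefficients are thus bounded, and we may assume that they converge to a polynomial $p$. Evaluation at the left endpoints shows that $p(0)=0$.

Let $\varphi$ and $Z$ be given by Lemma 1 for these $u_n$ and $r_n$.

*Step 2: $Z$ contains a ray in the direction $e$.* For fixed $\sigma\in(0,1]$,

$$D_n(\sigma\tau_n)=\min_h\Big\{\sigma^2\varphi_n(h/\sigma)+\tfrac12|h-e|^2\Big\}.$$

The minimizers are bounded, and a limit point $h_\sigma$ satisfies

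$$\sigma^2\varphi(h_\sigma/\sigma)+\tfrac12|h_\sigma-e|^2\le p(\sigma).$$

Thus $h_\sigma\to e$ as $\sigma\downarrow0$. By (3.1),

$$\beta\operatorname{dist}^2(h_\sigma,\sigma Z)\le p(\sigma)+Q(h_\sigma)\to0.$$

So there are $z_\sigma\in Z$ with $\sigma z_\sigma\to e$. Along a sequence $\sigma\downarrow0$ they lie in one of the polyhedra composing $Z$, and $e$ is then a recession direction of that polyhedron. Hence $v+\mathbb R_+e\subset Z$ for some $v$.

*Step 3: $He$ is orthogonal to $\operatorname{dom}\varphi$.* Choose $\lambda^n\in\Omega(u_n)$. We may assume that $\lambda^n$ converges, necessarily to an element of $\Omega(0)$. Since $\nabla f_i(u_n)=b_i+t_nA_ik+o(t_n)$, stationarity gives

$$\sum_i\frac{\lambda_i^n}{t_n}\,b_i\to-Hk.$$

We may assume that $\lambda_i^n/t_n$ is bounded away from zero for $i$ in a set $J$, and tends to zero for $i\notin J$. Then $Hk\in V_J$, and so $He\in V_J$ by (B).

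Let $h\in\operatorname{dom}\varphi$. There are $h_n\to h$ and $N>0$ such that

$$\ell_i^n:=f_i(u_n)+r_n\nabla f_i(u_n)h_n\le Nr_n^2\quad\text{for all }i.$$

As $\sum\lambda_i^n\ell_i^n=0$, we also have $\lambda_i^n\ell_i^n\ge-Nr_n^2$. For $i\in J$ we have $f_i(u_n)=0$, and therefore

$$|\nabla f_i(u_n)h_n|=O(r_n/t_n)\to0.$$

So $h$ is orthogonal to $V_J$, and in particular to $He$.

*Step 4: conclusion.* By Steps 2 and 3, $\varphi(v+te)=-Q(v+te)=-Q(v)$ for all $t\ge0$. Since $\varphi$ is convex and lower semicontinuous, with $\varphi(0)=0$,

$$0\le\varphi(e)\le\liminf_{t\to\infty}\varphi(e+v/t)\le\lim_{t\to\infty}t^{-1}\varphi(v+te)=0.$$

It follows that $D_n(\tau_n)\to0$, whereas $D_n(\tau_n)=\eta$. This contradiction proves (3.4). □

**3.1.4. Construction of the arcs.** We use the viability theorem [1, Chapter 4]. Let $X\subset\mathbb R^q$ be locally compact. Let $\Phi$ be upper semicontinuous on $X$, with compact convex values, and suppose $\Phi(u)\cap T_X(u)\neq\emptyset$ for all $u\in X$. Then from each point of $X$ there starts a local solution of $\dot u\in\Phi(u)$ that stays in $X$.

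If $\Phi$ is bounded, a maximal solution with finite lifetime has a limit. This limit lies outside $X$, since otherwise the solution could be continued.

*Proof of (i).* Apply Proposition 1 with $t_n=|u_n|$, $e=-k$ and $\delta=1$. By compactness of the unit sphere,

$$\operatorname{dist}(-u/|u|,T_S(u))\to0\quad\text{as }u\to0\text{ in }S\setminus\{0\}.$$

Fix $\eta\in(0,1)$ and let $B$ be the closed unit ball. For small $r$, the viability theorem applies to $\Phi(u)=-u/|u|+\eta B$ on $X=\{u\in S:0<|u|<r\}$. Along a solution, $|u|$ decreases at rate at least $1-\eta$, and the speed is at most $1+\eta$. A maximal solution therefore ends at $0$, and its length is at most $\frac{1+\eta}{1-\eta}|u(0)|$. This proves (i).

*Proof of (ii).* Necessity follows from (3.2). For sufficiency, it is enough to consider $h\in T$ with $|h|=1$.

Consider the finitely many polyhedra composing $T$, together with the subspaces $\{k:Hk\in V_J\}$. Choose $\eta\in(0,1]$ so that any of these sets that meets $h+\eta B$ contains $h$.

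Let $k\in T\cap(h+\eta B)$ and $e=h-2k$. Condition (B) holds by the choice of $\eta$. Condition (A) holds with $\delta=\frac12$, because

$$k+\sigma e=(1-2\sigma)k+\sigma h$$

and the cone $T$ contains the segment $[k,h]$.

Write $u=t(h+\kappa)$ with $t>0$ and $\kappa\perp h$, and put

$$X=\{u\in S:\ 0<t<t_0,\ |\kappa|<\eta\}.$$

By Proposition 1 and compactness, there is a continuous function $\omega(t)$, tending to zero with $t$, such that

$$\operatorname{dist}(-h-2\kappa,T_S(u))\le\omega(t)\quad\text{on }X.$$

Reduce $t_0$ so that $\omega\le\eta/4$. Since $h\in T$, the set $X$ contains a point with $|\kappa|<\eta/2$. From it, take a maximal solution in $X$ of

$$\dot u=-h-2\kappa+\xi,\qquad|\xi|\le\omega(t).$$

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $h$. Then $\dot t=-1+\langle\xi,h\rangle$ and $t\dot\kappa=-\kappa+\xi^\perp-\langle\xi,h\rangle\kappa$. Hence, almost everywhere in the time variable $\sigma$,

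$$-\tfrac54\le\dot t\le-\tfrac34,\qquad\frac{d|\kappa|}{d\sigma}\le\frac{2\omega(t)-|\kappa|}{t}.$$

So $|\kappa|\le\eta/2$ throughout, and the solution tends to $0$ at a finite time $\sigma_*$. Since $t\le\frac54(\sigma_*-\sigma)$, the integral of $1/t$ diverges. As $\omega(t)\to0$, Gronwall's inequality gives $\kappa\to0$, and so $\dot u\to-h$. The curve $\sigma\mapsto u(\sigma_*-\sigma)$ is Lipschitz, lies in $S$, and has initial velocity $h$. This completes the proof of Theorem 1.

### 3.2 Proof of Theorem 2

We divide $M\setminus K$ into shells and lift them alternately to two sheets. The gap between the sheets disconnects consecutive shells, but it is narrow enough to preserve quadratic growth.

**3.2.1. Two auxiliary functions.** By Whitney's theorem there is a $C^\infty$ function $\rho\ge0$ on $M$ with zero set $K$. By Sard's theorem it has positive regular values $c_1>c_2>\cdots$ tending to zero. Put $c_0=\infty$.

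**Lemma 3** *There are $C^\infty$ functions $a=A\circ\rho$ and $g$ on $M$ with the following properties.*

1. *$A$ is flat at $0$. Its positive zeros are exactly $c_1,c_2,\dots$, and they are simple.*
2. *$g=0$ on $K$ and $g>0$ on $M\setminus K$.*
3. *With $M_0=\{a=0\}$,*

$$|a(s)|\ge g(s)\operatorname{dist}(s,M_0)\quad\text{for }s\in M. \tag{3.5}$$

**Proof** Let $\tilde A$ be a smooth function on $(0,\infty)$ with exactly the prescribed simple zeros. Let $(\chi_j)$ be a smooth, locally finite partition of unity on $(0,\infty)$ with compact supports. Put $A=\sum\varepsilon_j\chi_j\tilde A$, where $\varepsilon_j>0$ and $\|\varepsilon_j\chi_j\tilde A\|_{C^j}\le2^{-j}$. This gives property 1.

The differential of $a$ does not vanish on $M_0\setminus K$. So there is $\gamma_j>0$ such that $|a|\ge\gamma_j\operatorname{dist}(\cdot,M_0)$ on the compact set $\rho^{-1}(\operatorname{supp}\chi_j)$. Put $g=\sum\varepsilon_j'\chi_j\circ\rho$, where $0<\varepsilon_j'\le\gamma_j$ and $\|\varepsilon_j'\chi_j\|_{C^j}\le2^{-j}$. Properties 2 and 3 follow. □

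Extend $a$ and $g$ smoothly to $\mathbb R^n$ so that they are constant along the normals in a tubular neighborhood of $M$. Let $\psi\in C^\infty(\mathbb R^n)$ equal $\operatorname{dist}^2(\cdot,M)$ near $M$ and be positive off $M$.

**3.2.2. The two problems.** Write $x=(s,y,z)$ with $s\in\mathbb R^n$ and $y\in\mathbb R^2$, and put

$$F_3=y_1^2-y_2^2-a(s).$$

*Case (a).* Here $z\in\mathbb R$. Define real functions $F_1,F_2,F_4$ by

$$F_1+\mathrm iF_2=(z-g(s)+\mathrm iy_2)(z+g(s)+\mathrm iy_1),\qquad F_4=-F_1-F_2-F_3,$$

and let $f_j=\psi(s)+F_j$. Since the $F_j$ sum to zero, $f\ge\psi+\frac13\max_j|F_j|$. Put $z^\pm(s)=\pm g(s)$.

*Case (b).* Here $z\in\mathbb R^2$. Let

$$E=\psi(s)+(y_1+z_1)(y_2+z_2)+(z_1+z_2-g(s))^2,$$

$$f=\max\{E+F_3,\ E-F_3,\ -y_1,\ -y_2,\ -z_1,\ -z_2\}.$$

Put $z^+(s)=(g(s),0)$ and $z^-(s)=(0,g(s))$.

In both cases $f\ge0$, and the zero set of $f$ is the compact set $S=S^+\cup S^-$, where

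$$S^+=\{s\in M,\ y_1^2=a(s),\ y_2=0,\ z=z^+(s)\},$$

$$S^-=\{s\in M,\ y_1=0,\ y_2^2=-a(s),\ z=z^-(s)\},$$

with the additional restriction $y\ge0$ in case (b). Thus $S$ projects onto $M$, and its part above $K$ is $K\times\{0\}$.

For $j\ge0$, let $\Sigma_j$ be the part of $S^+$ or $S^-$ above $\{c_{j+1}\le\rho\le c_j\}$, according to the sign of $A$ on $(c_{j+1},c_j)$. These signs alternate, so the compact sets $\Sigma_j$ cover $S\setminus(K\times\{0\})$.

The $\Sigma_j$ are pairwise disjoint. For consecutive indices this is because $z^+\ne z^-$ off $K$, and otherwise their projections are disjoint. They can accumulate only on $K\times\{0\}$. Each $\Sigma_j$ is therefore open and closed in $S$. In particular, a connected subset of $S$ that meets $K\times\{0\}$ is contained in $K\times\{0\}$.

**3.2.3. Quadratic growth.** Let $x$ be near $S$ and write $f(x)=r^2$ with $r\ge0$. We show that $\operatorname{dist}(x,S)=O(r)$, with constants independent of $x$.

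In case (b), first replace $y_i,z_i$ by their positive parts. This changes $x$ and $f(x)$ by $O(r^2)$, and makes all the terms of $E$ nonnegative.

In both cases we now have $\psi(s)=O(r^2)$. Projecting $s$ onto $M$ moves it by $O(r)$ and does not change $a(s)$ or $g(s)$. So we may assume $s\in M$.

We also have $F_3=O(r^2)$. The product defining $F_1+\mathrm iF_2$ in (a), or the product $(y_1+z_1)(y_2+z_2)$ in (b), is $O(r^2)$ as well, so one of its factors is $O(r)$. In (b), moreover, $z_1+z_2=g(s)+O(r)$. The two possibilities are symmetric, and we suppose that the small factor is the one containing $y_2$. Then

$$y_2=O(r),\qquad z=z^+(s)+O(r),\qquad y_1^2=a(s)+O(r^2).$$

If $a(s)\ge0$, then $|y_1|=\sqrt{a(s)}+O(r)$, and $x$ is within $O(r)$ of $S^+$.

If $a(s)<0$, then $y_1=O(r)$ and $a(s)=O(r^2)$. By (3.5), one of the following holds.

- $g(s)=O(r)$. Then $x$ is within $O(r)$ of $\big(s,(0,\sqrt{-a(s)}),z^-(s)\big)\in S^-$.
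- There is $s'\in M_0$ with $|s-s'|=O(r)$. Since $g$ is Lipschitz, $x$ is within $O(r)$ of $(s',0,z^+(s'))\in S^+$.

This proves (QGC).

**3.2.4. Multipliers.** In case (a), all the $f_j$ vanish on $S$, so (TC) holds. Condition (GSO) follows from [2, Theorem 1], but it is easily checked directly.

For $0<\theta\le1$, let $\lambda^j$ be $1-\theta$ times the barycenter of $\Delta$ plus $\theta$ times its $j$-th vertex. Then $\mathcal L(\lambda^j,\cdot)=\psi+\theta F_j$. Given $\delta>0$, choose $\theta$ so small that $\lambda^j\in\Omega_\delta(u)$ for all $j$ and all $u\in S$. Near $S$,

$$\max_j\mathcal L(\lambda^j,x)\ge\theta f(x)\ge\theta\beta\operatorname{dist}^2(x,S).$$

Taylor's formula at a nearest point $\pi(x)\in S$ gives (GSO) with $\alpha=\theta\beta/2$.

In case (b), let $\lambda_1,\lambda_2$ be the weights of $E\pm F_3$. On $K\times\{0\}$ we have $\nabla E=\nabla F_3=0$. The last four weights must then vanish, and $\Omega(x)$ is the segment $\lambda_1+\lambda_2=1$.

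At any other point of $S^+$, the active sign conditions are those on $y_2$ and $z_2$, together with that on $y_1$ if $a(s)=0$. The vector $\nabla E$ lies in the span of the corresponding coordinate vectors. The vector $\nabla F_3$ does not, because its $y_1$ component is nonzero if $a(s)>0$, and its $s$ component is nonzero if $a(s)=0$.

Stationarity thus forces $\lambda_1=\lambda_2$, and it determines the other weights as multiples of $\lambda_1$. The normalization then determines $\lambda$. The same argument applies on $S^-$. This completes the proof of Theorem 2.

## 4 Constrained problems

Consider the program with $C^2$ data

$$\text{minimize }f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1\le i\le p),\qquad f_i(x)=0\ \ (p<i\le m). \tag{P}$$

Let $S$ be a compact set of feasible points on which $f_0=c$. Quadratic growth now means that $f_0(x)\ge c+\beta\operatorname{dist}^2(x,S)$ for feasible $x$ near $S$. Multipliers are Karush–Kuhn–Tucker multipliers, and the Lagrangian is $f_0+\sum\mu_if_i$. The critical cone consists of the vectors $h$ with $\nabla f_0(x)h\le0$ that satisfy the linearized active constraints.

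**Theorem 1 (P)** *Assume quadratic growth, and let $\bar x\in S$. Suppose that there is exactly one multiplier at $\bar x$, as happens when the active constraint gradients are linearly independent, or that all the constraints are affine. Then assertions (i) and (ii) of Theorem 1 hold, with the critical cone and the Hessian of the Lagrangian of (P).*

**Proof** Let $\mathcal F$ be the feasible set and

$$\nu=\max\{0,f_1,\dots,f_p,\pm f_{p+1},\dots,\pm f_m\}.$$

Near $\bar x$ we have $\operatorname{dist}(x,\mathcal F)=O(\nu(x))$. For affine constraints this is Hoffman's bound [6]. In the other case, a nonempty bounded multiplier set implies the Mangasarian–Fromovitz condition [5], which implies the bound [11].

Put $f=f_0-c+N\nu$, a maximum of $C^2$ functions that vanishes on $S$. Let $x'$ be a feasible point nearest to $x$. For large $N$ and $x$ near $\bar x$,

$$f(x)\ge f_0(x')-c+|x-x'|\ge\beta\operatorname{dist}^2(x',S)+|x-x'|.$$

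Hence $f$ grows quadratically near $\bar x$.

Each element of $\Omega(\bar x)$ gives the Lagrangian $f_0-c+\sum\mu_if_i$ for some multiplier $\mu$ of (P). So (UH) holds under either hypothesis.

Finally, fix a multiplier $\mu$ and take $N>\sum|\mu_i|$. Since $\nabla f_0(\bar x)h\ge-\nu'(\bar x;h)\sum|\mu_i|$, the inequality $f'(\bar x;h)\le0$ is equivalent to $\nu'(\bar x;h)=0$ and $\nabla f_0(\bar x)h\le0$. The two critical cones therefore coincide, and the proof of Theorem 1 applies. □

The Mangasarian–Fromovitz condition alone is not enough.

**Theorem 2 (P)** *Every finite dimensional continuum is homeomorphic to a component of the compact solution set of a $C^\infty$ program with six inequality constraints, for which quadratic growth and the Mangasarian–Fromovitz condition hold. The active constraint gradients satisfy exactly one linear relation, up to a factor, on that component. They are linearly independent at all other solutions.*

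**Proof** Embed the continuum as a subset $K$ of a sphere. With the functions of case (b) and one more variable $v$, consider

$$\text{minimize }E+v\quad\text{subject to}\quad F_3\le v,\quad-F_3\le v,\quad y\ge0,\quad z\ge0.$$

At feasible points, $E+v\ge f$ and $E+v\ge v\ge0$. So the solution set is $S\times\{0\}$, and quadratic growth holds.

Increase $y_1,y_2,z_1,z_2$ at unit rate and $v$ at a sufficiently large rate. All six constraint functions then have negative derivative, which is the Mangasarian–Fromovitz condition.

Above $K$, the first two constraints have the same gradient, and this is the only relation. At the other solutions, independence follows from the computation of $\nabla F_3$ in 3.2.4. □
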